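# Controlling the search for a Kemeny consensus by a single angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Korba and Sibony bound the distance from a ranking of $n$ alternatives to the Kemeny consensuses of a dataset by the angle $\theta$ between the embedding of the ranking and the mean embedding of the dataset. We ask how much of the search for a consensus such an angle removes. For every dataset with nonzero mean embedding and every ranking with $\theta\le\pi/2$, we give two answers. First, for each fixed $\varepsilon>0$, an exact consensus can be computed in time $2^{(1+\varepsilon)n\sin\theta}$ times a polynomial. Improving the exponent by a constant factor at any fixed angle would beat the classical $2^n$ algorithm on all datasets. Second, the proportion of rankings at least as good as the given one is at most $\exp\big(-\frac{3n(n-1)}{4(n+1)}\cos^2\theta\big)$, and the factor $3/4$ cannot be increased. To prove this we determine the optimal sub-Gaussian constant of the Kemeny embedding for every $n$.

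## 1. Introduction

Once a good aggregate of several rankings is known, how hard is it to find the best one? Under the rule of Kemeny (1959), the best rankings, called consensuses, are those with the fewest pairwise disagreements with the data. Finding one is NP-hard (Bartholdi et al., 1989; Dwork et al., 2001), already for three input rankings (Peters, 2026; Madarasi, 2026). One therefore often settles for the output $\sigma$ of a tractable rule.

Jiao et al. (2016) attach a guarantee to any such output. They embed rankings in a Euclidean sphere and measure the angle $\theta$ between $\sigma$ and the barycenter of the data. When $\theta\le\pi/2$, they prove that every consensus lies within Kendall's tau distance $\binom n2\sin^2\theta$ of $\sigma$. They propose to search this ball for an exact consensus, and suggest studying how the rankings spread on the sphere. The ball is large, however. For fixed $\theta>0$ it contains $2^{\Theta(n\log n)}$ rankings, and for $\theta\ge\pi/4$ at least half of them all.

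In this paper we consider the following question: *how much of the search for a Kemeny consensus is really left by an angle $\theta$?* We show that the search costs about as much as the general algorithm would on $n\sin\theta$ alternatives. We also show that at any fixed acute angle, only an exponentially small proportion of rankings can compete with $\sigma$. The inequality behind this second result also locates the critical temperature of a mean-field model of voters, for any number of alternatives.

Section 2 states the problem and reviews earlier work. Section 3 sets up the geometry and Section 4 presents the results. They are proved in Sections 5 and 6, and their tightness is studied in Section 7.

## 2. Controlling the search for a Kemeny consensus

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and put $M=\binom n2$. A ranking is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of alternative $i$. Its *top sets* are the sets $\{i:\sigma(i)\le q\}$ for $0\le q\le n$. Kendall's tau distance $d$ counts the pairs that two rankings order differently. The consensuses of a dataset $\mathcal D_N=(\sigma_1,\dots,\sigma_N)$ are the minimizers of
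$$C_N(\sigma)=\sum_{t=1}^N d(\sigma,\sigma_t).$$
We write $\bar d=\min C_N/N$. The closest earlier contributions fall into three groups.

- **Exact algorithms for arbitrary datasets.** Dynamic programming over top sets takes time $2^n$ up to a polynomial factor (Held & Karp, 1962; Betzler et al., 2009). To our knowledge, no classical algorithm with a smaller base is known in general.
- **Faster algorithms when the voters nearly agree.** Karpinski & Schudy (2010) compute a consensus in time $2^{O(\sqrt{\bar d})}$ plus a polynomial. Related results hold for tournaments (Alon et al., 2009; Feige, 2009; Fomin & Pilipczuk, 2013). We borrow from this line of work the idea of restricting the dynamic program to few top sets.
- **Concentration of weighted inversion counts.** The argument of Hoeffding (1963) for U-statistics gives a sub-Gaussian bound with a constant about three times ours. Koehler & Mossel (2020) study this constant in connection with Arrow's theorem and determine it for $n=3$. To our knowledge, its value for general $n$ was not known.

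**The Problem.** *Given the angle between a ranking $\sigma$ and a dataset, bound the time needed to compute an exact consensus, and the number of rankings at least as good as $\sigma$.*

## 3. Geometric analysis of Kemeny aggregation

We identify $y\in\mathbb R^M$, indexed by the pairs $i<j$, with the antisymmetric matrix given by $y_{ji}=-y_{ij}$ and $y_{ii}=0$. Inner products and norms are taken over the pairs $i<j$.

**Definition 1** (Jiao et al., 2016). The Kemeny embedding is $\phi(\sigma)_{ij}=\operatorname{sign}(\sigma(j)-\sigma(i))$. The mean embedding is $\phi(\mathcal D_N)=\frac1N\sum_t\phi(\sigma_t)$. The angle between $\phi(\sigma)$ and $\phi(\mathcal D_N)$ is denoted by $\theta_N(\sigma)$.

We assume throughout that $\phi(\mathcal D_N)\ne0$, since otherwise every ranking is a consensus. The integer vector $a=N\phi(\mathcal D_N)$ lists the majority margins. One has
$$\|\phi(\sigma)\|^2=M,\qquad C_N(\sigma)=\tfrac12\big(NM-\langle a,\phi(\sigma)\rangle\big).$$
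The consensuses are thus the rankings of minimal angle. We call this angle $\theta^*$ and set
$$m=\sqrt{n(n-1)}\,\sin\theta^*\le n\sin\theta^*.$$

**Proposition 1.** *Let $\sigma^*$ be a consensus, and let $x$ be the orthogonal projection of $\phi(\sigma^*)$ on the line spanned by $a$. Then $\theta^*<\pi/2$, one has $x=a/\kappa$ with $1/n\le\kappa\le N$, and*
$$\|x-\phi(\sigma^*)\|^2=m^2/2\le2\bar d\le M-\|\phi(\mathcal D_N)\|^2.\tag{1}$$

*Proof.* The consensus does at least as well as the average voter, so $\langle\phi(\sigma^*),\phi(\mathcal D_N)\rangle\ge\|\phi(\mathcal D_N)\|^2>0$. Hence $\theta^*<\pi/2$ and $\kappa=\|a\|^2/\langle\phi(\sigma^*),a\rangle\le N$. By Cauchy–Schwarz, $\kappa\ge\|a\|/\sqrt M\ge1/n$. Finally,
$$M\sin^2\theta^*=\|x-\phi(\sigma^*)\|^2\le\|\phi(\mathcal D_N)-\phi(\sigma^*)\|^2\le M-\langle\phi(\sigma^*),\phi(\mathcal D_N)\rangle.$$
The last expression equals $2\bar d$ and is at most $M-\|\phi(\mathcal D_N)\|^2$. ∎

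## 4. Main results

**Theorem 1.** *Fix $\varepsilon>0$. The following hold for all datasets with nonzero mean embedding.*

*(a) For each $q$, the consensuses have altogether at most $C_\varepsilon2^{(1+\varepsilon)m}$ top sets of size $q$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*(b) A deterministic algorithm computes an exact consensus in time $2^{(1+\varepsilon)m}(nN)^{O_\varepsilon(1)}$. Within the same time it computes the number of consensuses, and their smallest and largest distances to a given ranking.*

*In particular, this time is at most $2^{(1+\varepsilon)n\sin\theta_N(\sigma)}(nN)^{O_\varepsilon(1)}$ for every $\sigma$ with $\theta_N(\sigma)\le\pi/2$.*

At every fixed acute angle, the base of the exponential is therefore smaller than 2. In terms of the radius $k_{\min}=\lfloor M\sin^2\theta_N(\sigma)\rfloor$ of Jiao et al., the exponent is $(1+\varepsilon)\sqrt{2k_{\min}}+O(1)$.

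By (1) we have $m\le2\sqrt{\bar d}$, so our parameter is controlled by that of Karpinski & Schudy. The converse fails: adding pairs of opposite rankings leaves $m$ unchanged and drives $\bar d$ to $M/2$.

The algorithm uses the following result of Kenyon-Mathieu & Schudy (2007), in its derandomized form. Fix $B\ge1$ and $\gamma>0$. Given nonnegative weights with $g\le w_{ij}+w_{ji}\le Bg$ for all $i\ne j$ and some $g>0$, one can find in polynomial time a ranking that minimizes $w(\tau)=\sum_{\tau(j)<\tau(i)}w_{ij}$ within a factor $1+\gamma$.

Write $y^+=\max(y,0)$ and $c(\tau)=\sum_{\tau(j)<\tau(i)}a_{ij}^+$. This cost differs from $C_N(\tau)$ by a constant.

**Method 1.** Let $\gamma\in(0,1]$ and $g>0$ be rational, and put $B=4+1/\gamma$.

1. Set $w_{ij}=\min(a_{ij}^+,Bg)+g\,\mathbb I\{|a_{ij}|<g\}$ and $\Gamma=g\cdot\#\{i<j:|a_{ij}|<g\}$. Then $g\le w_{ij}+w_{ji}\le Bg$.
2. To test a set $A$, run the approximation scheme on $A$ and on its complement, and concatenate the results into a ranking $\tau_A$. *Keep* $A$ if $w(\tau_A)/(1+\gamma)-\Gamma\le c(\tau_\emptyset)$.
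3. Starting from $\emptyset$, explore the kept sets by adding one alternative at a time. Give the step from $A$ to $A\cup\{i\}$ the length $\sum_{j\notin A}a_{ji}^+$. Compute the subgraph formed by the shortest paths from $\emptyset$ to $[n]$.

Our second result describes how the rankings spread on the sphere.

**Theorem 2.** *Let $\tau$ be uniform on $\mathfrak S_n$. For every $y\in\mathbb R^M$,*
$$\mathbb E\exp\langle y,\phi(\tau)\rangle\le\exp\Big(\frac{n+1}{6}\|y\|^2\Big).\tag{2}$$
*Consequently, for every dataset with nonzero mean embedding and every $\sigma$ with $\theta_N(\sigma)\le\pi/2$,*
$$\#\{\tau:C_N(\tau)\le C_N(\sigma)\}\le n!\,\exp\Big(-\frac{3n(n-1)}{4(n+1)}\cos^2\theta_N(\sigma)\Big).\tag{3}$$

Bound (3) is most useful at wide angles, where the Kendall ball says little.

**Example 1** (The sushi dataset). For $n=10$ dishes, Jiao et al. report the cosine $0.822$ for the Copeland ranking, and bound the remaining search by 817,190 rankings. From the same cosine, (3) shows that fewer than 58,000 rankings are at least as good as the Copeland ranking.

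In the mean-field model of Raffaelli & Marsili (2005) and Koehler & Mossel (2020), a dataset is drawn with probability proportional to $\exp(\beta N\|\phi(\mathcal D_N)\|^2/2)$. Let $\Xi_N(\beta)$ be the average of this weight over $\mathfrak S_n^N$. Theorem 2 identifies the critical value of $\beta$.

**Corollary 1.** *Fix $n\ge2$. Then $\Xi_N(\beta)$ is bounded in $N$ if $0\le\beta<3/(n+1)$, and grows exponentially in $N$ if $\beta>3/(n+1)$.*

## 5. Geometric interpretation and proof of Theorem 1

Suppose that $H$ alternatives can each be placed on either side of a cut, independently and almost for free. First- and second-order optimality then imply that the pairs among them add essentially nothing to the score. These pairs account for about $H^2/2$ of the squared distance $m^2/2$ in (1), so $H$ is at most about $m$. We now make this precise.

Relabel the alternatives so that the identity is a consensus. With $x$ as in Proposition 1, write
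$$x_{ij}=1+e_{ij}\quad(i<j),\qquad\|e\|^2=m^2/2.$$
Let $I(\tau)=\{(i,j):i<j,\ \tau(i)>\tau(j)\}$. The *regret* of $\tau$ is
$$r(\tau)=\sum_{(i,j)\in I(\tau)}x_{ij}=\frac{c(\tau)-c(\mathrm{id})}{\kappa}\ge0.$$
We write $r_W(\tau)$ for the part of this sum over pairs inside $W$. The main step is the following statement.

**Proposition 2.** *For every $\varepsilon\in(0,1]$ there are $\eta>0$ and $C_\varepsilon$ such that, for every dataset and every $q$, the rankings with $r(\tau)\le\eta m^2$ have altogether at most $C_\varepsilon2^{(1+\varepsilon)m}$ top sets of size $q$.*

Let $h$ be the binary entropy function, in bits. We fix constants depending only on $\varepsilon$, in this order:

- $s=\varepsilon/11$;
- $T\ge1$ such that $\exp(-sT)\le s^2/4$;
- $\omega\in(0,s/(8T^2)]$ such that $3T\,h(\omega/2)\le s$;
- $\eta=s\omega^2/24$.

Call $\tau$ *good* if $r(\tau)\le\eta m^2$. Fix $q$, and let $\delta(i)=|i-q-\frac12|$ be the distance from $i$ to the cut.

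### 5.1. Alternatives far from the cut

The first claim below is an approximate form of the theorem of Jiao et al.

**Lemma 1.** *Let $\tau$ be good, with top set $A$ of size $q$. Then*
$$|I(\tau)|\le m^2,\qquad\sum_i|\tau(i)-i|\le2m^2,\qquad\sum_{i\in A\triangle[q]}\delta(i)\le m^2.$$

*Proof.* By Cauchy–Schwarz, $r(\tau)\ge|I(\tau)|-m\sqrt{|I(\tau)|/2}$. If $|I(\tau)|>m^2$, this exceeds $(1-2^{-1/2})m^2\ge\eta m^2$, a contradiction. The second sum is at most $2|I(\tau)|$ (Diaconis & Graham, 1977). The third equals $\sum_{i\in A}i-\sum_{i\le q}i$, which is the number of inversions between $A$ and its complement. ∎

If $m<1$, only the identity is good and Proposition 2 holds. For the rest of its proof, assume $m\ge1$. For $\rho\ge1$, define the window $W(\rho)=\{i\in[n]:\delta(i)\le\rho m\}$. It has at most $3\rho m$ elements. We call $W_0=W(T)$ the *core*.

The next count is in the spirit of the counting of cuts by Fomin & Pilipczuk (2013).

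**Lemma 2.** *As $A$ ranges over the top sets of size $q$ of good rankings, $A\setminus W_0$ takes at most $2^{3sm}$ values.*

*Proof.* The set $A\setminus W_0$ is determined by $F=(A\triangle[q])\setminus W_0$, and $\sum_{i\in F}\delta(i)\le m^2$. The number of such sets $F$ is at most
$$\exp(sm)\prod_{i\notin W_0}\big(1+\exp(-s\delta(i)/m)\big).$$
Summing two geometric series gives $\sum_{i\notin W_0}\exp(-s\delta(i)/m)\le2\exp(-sT)(1+m/s)\le sm$. The count is thus at most $\exp(2sm)\le2^{3sm}$. ∎

### 5.2. Localization to a window

**Lemma 3.** *There are a constant $T'$ depending only on $\varepsilon$ and a window $W$ with $W_0\subseteq W\subseteq W(T')$, such that $r_W(\tau)\le5\eta m^2$ for every good $\tau$.*

*Proof.* Put $\Lambda=24/\eta^2$, $J=\lceil\eta^{-2}\rceil$ and $T'=T\Lambda^J$. Consider the $J$ disjoint sets $W(\Lambda\rho)\setminus W(\rho)$ for $\rho=T,T\Lambda,\dots,T\Lambda^{J-1}$. A pair meets at most two of them. Hence one of them, say $Z=W(\Lambda\rho)\setminus W(\rho)$, satisfies
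$$\sum_{\text{pairs meeting }Z}e_{ij}^2\le\eta^2m^2.\tag{4}$$
Take $W=W(\rho)$. This choice does not depend on $\tau$.

Let $\tau$ be good. Call $i$ *far* if $|\tau(i)-i|>\Lambda\rho m/4$. By Lemma 1, at most $8m/(\Lambda\rho)$ alternatives are far. Let $P$ be the set of pairs made of a far alternative and an element of $W$. Then $|P|\le\eta^2m^2$, and by Cauchy–Schwarz
$$\sum_P(1+|e_{ij}|)\le\eta^2m^2+\eta m^2/\sqrt2\le\eta m^2.\tag{5}$$

Let $V$ be the set of elements of $W$ that are not far. Obtain $\tau'$ from $\tau$ by sorting $V$ in increasing order within the ranks it occupies. This removes the inversions inside $V$ and preserves those with both ends outside $V$.

For $j\notin V$, the number of inversions between $j$ and $V$ is the size of the symmetric difference of $\{i\in V:i<j\}$ and $\{i\in V:\tau(i)<\tau(j)\}$. Sorting preserves the sizes of these two sets and makes them nested, so this number does not increase. Therefore $|I(\tau')|\le|I(\tau)|$ and
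$$0\le r(\tau')\le r(\tau)-r_V(\tau)+\sum_E|e_{ij}|,$$
where $E$ is the set of pairs $\{i,j\}$, with $i\in V$ and $j\notin V$, that $\tau$ and $\tau'$ order differently. Note that $|E|\le|I(\tau)|+|I(\tau')|\le2m^2$.

For such a pair, $\tau(j)$ lies between two ranks occupied by $V$, so $|\tau(j)-q-\frac12|\le\rho m+\Lambda\rho m/4$. If $j$ is not far, then $j\notin W$ and $\delta(j)\le\Lambda\rho m$, so $j\in Z$. Every pair of $E$ thus belongs to $P$ or meets $Z$. By (4) and (5), $\sum_E|e_{ij}|\le(1+\sqrt2)\eta m^2$. Hence $r_V(\tau)\le4\eta m^2$, and a second use of (5) gives $r_W(\tau)\le5\eta m^2$. ∎

### 5.3. Reduction to boundedly many classes

In this subsection and the next, all vectors and rankings are restricted to $W$. Since $W$ is an interval, reordering it changes no other pair. The identity therefore still maximizes $\langle x,\phi(\cdot)\rangle$, and we call the maximum $S$. Since $\|e\|^2\le m^2/2$ on $W$,
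$$2S\ge\|x\|^2+\binom{|W|}2-\frac{m^2}2.\tag{6}$$

Given a partition of $W$, let $\bar x$ be obtained by averaging the matrix $x$ over each product of two classes. It is antisymmetric, vanishes within each class, and is an orthogonal projection of $x$. The next lemma applies the weak regularity lemma of Frieze & Kannan (1999), whose short argument we include.

**Lemma 4.** *There is a partition of $W$ into at most $K$ classes, with $K$ depending only on $\varepsilon$, such that $W_0$ is a union of classes and $|\langle x-\bar x,\phi(\pi)\rangle|\le\eta m^2$ for every ranking $\pi$ of $W$.*

*Proof.* Let $\xi>0$ and start from the partition $\{W_0,W\setminus W_0\}$. Suppose that some $X,Y\subseteq W$ satisfy
$$\Big|\sum_{X\times Y}(x-\bar x)_{ij}\Big|>\sqrt2\,\xi|W|\,\|x\|.$$
By Cauchy–Schwarz, refining the partition by $X$ and $Y$ raises $\|\bar x\|^2$ by more than $\xi^2\|x\|^2$. After at most $\xi^{-2}$ refinements no such sets remain, and there are at most $2\cdot4^{1/\xi^2}$ classes.

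Cut $\pi$ into $L$ consecutive blocks of size at most $\lceil|W|/L\rceil$. At most $|W|^2/(2L)$ pairs lie within blocks. The other pairs form at most $L$ rectangles, each the product of a block with the union of the later blocks. Thus
$$|\langle x-\bar x,\phi(\pi)\rangle|\le\big((2L)^{-1/2}+\sqrt2L\xi\big)|W|\,\|x\|.$$
Here $|W|\le3T'm$ and $\|x\|\le(|W|+m)/\sqrt2\le3T'm$. Choose $L$, and then $\xi$, so that the bracket is at most $\eta/(9T'^2)$. ∎

Since $\langle x,\phi(\tau)\rangle=S-2r_W(\tau)$, Lemmas 3 and 4 give, for every good $\tau$ and every ranking $\pi$ of $W$,
$$\langle\bar x,\phi(\tau)\rangle\ge S-11\eta m^2,\qquad\langle\bar x,\phi(\pi)\rangle\le S+\eta m^2.\tag{7}$$

### 5.4. Entropy of a top set

**Lemma 5.** *Let $\tau$ be good, with top set $A$ of size $q$. For $i\in W$, let $p_i$ be the proportion of the class of $i$ that lies in $A$. Then*
$$\sum_{i\in W_0}h(p_i)\le1+(1+7s)m.$$

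*Proof.* Put $z_i=2p_i-1$ and $U=\{i\in W_0:|z_i|\le1-\omega\}$.

*Step 1: a family of random rankings.* Let $y\in[-1,1]^W$. Each $i\in W$ independently draws a position:

- With probability $(1+y_i)/2$ it goes *left*. It takes the rank in $\tau$ of a uniform element of its class inside $A$, or position $0$ if there is none.
- Otherwise it goes *right*. It takes the rank of a uniform element of its class outside $A$, or position $n+1$ if there is none.

Sort $W$ by position, breaking ties uniformly at random, and let $\mu(y)$ be the expected embedding of the result. Every left position precedes every right position. Let $\lambda_{ij}$ and $\lambda'_{ij}$ be the expected $(i,j)$ coordinate when both alternatives go left and when both go right, respectively. These numbers do not depend on $y$. With $\alpha_{ij}=(\lambda_{ij}+\lambda'_{ij})/2\in[-1,1]$,
$$\mu_{ij}(y)=\frac{y_i-y_j}2+\alpha_{ij}\frac{1+y_iy_j}2+(\lambda_{ij}-\lambda'_{ij})\frac{y_i+y_j}4.\tag{8}$$

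Set $\Phi(y)=\langle\bar x,\mu(y)\rangle$. At $y=z$, each alternative takes the rank of a uniform member of its class. Since $\bar x$ is constant between classes and zero within them, $\Phi(z)=\langle\bar x,\phi(\tau)\rangle$. By (7), $\Phi(y)\le\Phi(z)+12\eta m^2$ on the whole cube.

*Step 2: optimality conditions.* Write $\Phi(z+v)=\Phi(z)+\ell(v)+Q(v)$, where $\ell$ is linear and
$$Q(v)=\frac12\sum_{i<j}\bar x_{ij}\alpha_{ij}v_iv_j.$$
Let $v$ be supported on $U$, with entries in $[-1,1]$. Both $z+\omega v$ and $z-\omega v$ lie in the cube, so
$$\omega|\ell(v)|+\omega^2Q(v)\le12\eta m^2=s\omega^2m^2/2.$$
Since $W_0$ is a union of classes, $|Q(v)|\le\frac12\sum_{i<j\text{ in }W_0}|x_{ij}|\le4T^2m^2$. Our choice of $\omega$ now gives
$$Q(v)\le sm^2,\qquad|\ell(v)|\le sm^2.\tag{9}$$

*Step 3: a shorter vector with almost the same score.* Let $u$ be the indicator vector of $U$, and let $v_i=z_iu_i$. Applying (9) to $\ell(v)$ and $Q(u)$,
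$$\Phi(z)=\Phi(z-v)+\ell(v)-Q(v)\le\Phi(z-v)-Q(v)-Q(u)+2sm^2.$$
The right side equals $\langle\bar x,\psi\rangle+2sm^2$, where
$$\psi_{ij}=\mu_{ij}(z-v)-\tfrac12\alpha_{ij}(v_iv_j+u_iu_j).$$
If $i,j\in U$, then $z-v$ vanishes at $i$ and $j$, and (8) gives $\psi_{ij}=-\alpha_{ij}z_iz_j/2$. For all other pairs, $\psi_{ij}=\mu_{ij}(z-v)\in[-1,1]$.

Put $H=\sum_{i\in U}(1-z_i^2/2)$. Since $1-z_i^2z_j^2/4\ge(1-z_i^2/2)(1-z_j^2/2)$,
$$\binom{|W|}2-\|\psi\|^2\ge\sum_{i<j\text{ in }U}\Big(1-\frac{z_i^2z_j^2}4\Big)\ge\frac{H(H-1)}2.\tag{10}$$

*Step 4: comparison with the angle.* By (7) and $11\eta\le s$,
$$2S\le2\langle\bar x,\psi\rangle+6sm^2\le\|x\|^2+\|\psi\|^2+6sm^2.$$
Together with (6) and (10), this yields $H(H-1)\le(1+12s)m^2$. Hence $H\le1+(1+6s)m$.

Pinsker's inequality gives $h(p_i)\le1-z_i^2/2$, so $U$ contributes at most $H$ to the entropy. The rest of $W_0$ contributes at most $3Tm\,h(\omega/2)\le sm$. ∎

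### 5.5. Proof of Theorem 1

*Proof of Proposition 2.* The partition depends only on $\varepsilon$, the dataset and $q$. The numbers of elements of $A$ in the classes of $W_0$ can be chosen in at most $(3Tm+1)^K$ ways. For each choice, the bound $\binom\nu{p\nu}\le2^{\nu h(p)}$ and Lemma 5 leave at most $2^{1+(1+7s)m}$ possibilities for $A\cap W_0$. With Lemma 2, the total is at most
$$2(3Tm+1)^K2^{(1+10s)m}\le C_\varepsilon2^{(1+\varepsilon)m}.\qquad∎$$

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Consensuses have zero regret, so (a) follows from Proposition 2. For (b), fix a rational $\gamma\in(0,\eta/8]$.

We first show that Method 1 is correct for every $g$. Let $c^*=c(\mathrm{id})$ and $\Delta=\sum_{i<j}(|a_{ij}|-Bg)^+$. For all $\tau$,
$$w(\tau)\le c(\tau)+\Gamma\le w(\tau)+\Delta.\tag{11}$$
All rankings with top set $A$ pay the same weight between $A$ and its complement. Hence $w(\tau_A)\le(1+\gamma)w(\tau)$ for each of them. If $A$ is a top set of a consensus, it follows that $w(\tau_A)/(1+\gamma)-\Gamma\le c^*\le c(\tau_\emptyset)$, so $A$ is kept.

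A path from $\emptyset$ to $[n]$ is a ranking $\tau$, and its length is $c(\tau)$. The shortest paths through kept sets are therefore exactly the consensuses. The distance to a given ranking is also additive along paths. Dynamic programming on the subgraph of shortest paths thus gives all the outputs in (b).

Now suppose that $\kappa/4<g\le\kappa/2$. We use $\|e\|^2=m^2/2$ and the inequality $(y-b)^+\le y^2/(4b)$ for $b>0$.

- We have $c^*/\kappa=\sum_{i<j}(-1-e_{ij})^+\le m^2/8$.
- A pair with $|a_{ij}|<g$ has $|e_{ij}|>1/2$. There are at most $2m^2$ such pairs, so $\Gamma/\kappa\le m^2$.
- We have $\Delta/\kappa\le\sum_{i<j}\big(|e_{ij}|-\frac1{4\gamma}\big)^+\le\gamma m^2/2$.

For a kept set $A$, (11) gives
$$c(\tau_A)+\Gamma\le(1+\gamma)(c(\tau_\emptyset)+\Gamma)+\Delta,\qquad c(\tau_\emptyset)+\Gamma\le(1+\gamma)(c^*+\Gamma)+\Delta.$$
Hence $r(\tau_A)\le\big(3\gamma(c^*+\Gamma)+3\Delta\big)/\kappa\le8\gamma m^2\le\eta m^2$. By Proposition 2, at most $(n+1)C_\varepsilon2^{(1+\varepsilon)m}$ sets are kept. Each one generates at most $n$ polynomial-time tests.

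Finally, $\kappa$ need not be known. Run Method 1 in parallel for the $O(\log(nN))$ powers of two $g\in[1/(4n),N]$, and stop when one run ends. Every run is correct, and by Proposition 1 one of them satisfies $\kappa/4<g\le\kappa/2$. ∎

## 6. Proof of Theorem 2

We remove the first or the last alternative of a random ranking and argue by induction on $n$. Averaging over these two choices produces a hyperbolic cosine, which we control first.

### 6.1. Two inequalities

**Lemma 6.** *For all real $b$, one has $\big(\cosh(b)\exp(-b^2/6)\big)^{3/2}\le1+b^2/2$.*

*Proof.* Both sides are even and equal to 1 at $b=0$. Comparing logarithmic derivatives, it suffices to show $\frac32\tanh b-\frac b2\le\frac{2b}{2+b^2}$ for $b\ge0$. This is equivalent to the nonnegativity of
$$b(6+b^2)\cosh b-(6+3b^2)\sinh b=\sum_{k\text{ odd}}(k-1)(k-2)(k-3)\frac{b^k}{k!},$$
and every term of this series is nonnegative. ∎

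**Lemma 7.** *Let $y\in\mathbb R^M$, $b_i=\sum_jy_{ij}$ and $V_i=\sum_jy_{ij}^2$. Then*
$$\frac1n\sum_i\cosh(b_i)\exp(-nV_i/6)\le\exp(\|y\|^2/6).$$

*Proof.* Define $\zeta_i\in\mathbb R^n$ by $\zeta_i(j)=\sqrt n\,(y_{ij}-b_i/n)$, so that $|\zeta_i|^2=nV_i-b_i^2$. By antisymmetry, the mean $\bar\zeta$ of these vectors has coordinates $-b_j/\sqrt n$. Put
$$2u=|\bar\zeta|^2=\frac1n\sum_ib_i^2,\qquad4v=\frac1n\sum_i|\zeta_i-\bar\zeta|^2=2\|y\|^2-4u.$$
Thus $u,v\ge0$ and $u+v=\|y\|^2/2$.

The function $f(\zeta)=\exp(-|\zeta|^2/2)$ has Hessian $f(\zeta)(\zeta\zeta^\top-\mathrm{Id})$. Its eigenvalues are at most $\max_{t\ge0}(t-1)\exp(-t/2)=2\exp(-3/2)<1/2$. Apply Taylor's formula at $\bar\zeta$. The linear terms cancel on averaging, and $f\le1$, so
$$\frac1n\sum_if(\zeta_i)\le\min\{1,\exp(-u)+v\}\le\frac{1+v}{2-\exp(-u)}.$$
The last step bounds the minimum by the convex combination of its two terms with weights proportional to $1-\exp(-u)$ and $1$.

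The $i$-th term in the statement is $\cosh(b_i)\exp(-b_i^2/6)\,f(\zeta_i)^{1/3}$. By Hölder's inequality with exponents $3/2$ and $3$, and by Lemma 6, the cube of their average is at most
$$(1+u)^2\,\frac{1+v}{2-\exp(-u)}.$$
Since $(1+u)^2\le2\exp(u)-1$, this is at most $\exp(u)(1+v)\le\exp(\|y\|^2/2)$. ∎

### 6.2. The induction

*Proof of Theorem 2.* Let $G(y)$ be the left side of (2). The inequality is trivial for one alternative. Let $y^{(i)}$ be $y$ with alternative $i$ deleted, so that $\|y^{(i)}\|^2=\|y\|^2-V_i$.

Conditioning on the first alternative gives $G(y)=\frac1n\sum_i\exp(b_i)G(y^{(i)})$. Conditioning on the last gives the same identity with $-b_i$. Average the two, then use the induction hypothesis and Lemma 7:
$$G(y)=\frac1n\sum_i\cosh(b_i)G(y^{(i)})\le\frac1n\sum_i\cosh(b_i)\exp\Big(\frac n6(\|y\|^2-V_i)\Big)\le\exp\Big(\frac{n+1}6\|y\|^2\Big).$$

For (3), note that $C_N(\tau)\le C_N(\sigma)$ means $\langle a/\|a\|,\phi(\tau)\rangle\ge\sqrt M\cos\theta_N(\sigma)$. By (2) and Chernoff's bound, this event has probability at most $\exp\big(-\frac{3M}{2(n+1)}\cos^2\theta_N(\sigma)\big)$. ∎

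## 7. Tightness of the bounds

**Proposition 3.**

*(i) For $1\le\nu<n$, there is a dataset of two rankings with $n\sin\theta^*\le\nu$ whose consensuses have at least $2^\nu/(\nu+1)$ top sets of one size.*

*(ii) Fix $\theta_0\in(0,\pi/2]$ and $\chi\in(0,1)$. Suppose that a consensus can be found in time $2^{\chi n\sin\theta_0}(nN)^{O(1)}$ whenever $\theta^*\le\theta_0$. Then one can be found in time $2^{\chi n}(nN)^{O(1)}$ for every dataset.*

*(iii) The constant $(n+1)/6$ in (2) is optimal for each $n\ge2$. Moreover, the right side of (3) cannot be replaced by $C\,n!\exp(-\chi n\cos^2\theta_N(\sigma))$ with absolute constants $C$ and $\chi>3/4$.*

*Proof.* Take a dataset on $\nu$ alternatives. Append $n-\nu\ge1$ new alternatives, in the same order, at the bottom of every ranking. The consensuses are the old ones followed by the new alternatives in that order. All new coordinates of the mean embedding are $\pm1$, so (1) gives $M\sin^2\theta^*\le\binom\nu2$. Hence $n\sin\theta^*\le\nu$.

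For (i), start from two opposite rankings. Every order of the $\nu$ alternatives is then optimal, so there are $\binom\nu{\lfloor\nu/2\rfloor}$ top sets of size $\lfloor\nu/2\rfloor$.

For (ii), start from an arbitrary dataset and take $n=\lceil\nu/\sin\theta_0\rceil+1$. Then $\theta^*\le\theta_0$ and $n\sin\theta_0\le\nu+2$.

For (iii), let $y_{ij}=j-i$. Then
$$\langle y,\phi(\tau)\rangle=2\sum_i\Big(i-\frac{n+1}2\Big)\Big(\tau(i)-\frac{n+1}2\Big)$$
is a multiple of Spearman's statistic. It has mean zero and variance $\frac{n+1}3\|y\|^2$, where $\|y\|^2=n^2(n^2-1)/12$. Expanding (2) to second order along $y$ proves the first claim.

The vector $2y$ is the margin vector of some dataset, by the construction of McGarvey (1953). For these datasets and uniform $\tau$, the variable $\sqrt{3n/2}\,\cos\theta_N(\tau)$ converges in law to a standard Gaussian $\mathcal N$ (Hotelling & Pabst, 1936). For each $t>0$ we can therefore choose rankings $\sigma$ along which it tends to $t$. The proposed bound would give $\mathbb P(\mathcal N\ge t)\le C\exp(-2\chi t^2/3)$ for all $t>0$, which forces $\chi\le3/4$. ∎

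*Proof of Corollary 1.* Let $Y$ be a standard Gaussian vector in $\mathbb R^M$. Then $\Xi_N(\beta)=\mathbb E\big[G(\sqrt{\beta/N}\,Y)^N\big]$. For $\beta<3/(n+1)$, inequality (2) gives
$$\Xi_N(\beta)\le\mathbb E\exp\Big(\frac{\beta(n+1)}6\|Y\|^2\Big)=\Big(1-\frac{\beta(n+1)}3\Big)^{-M/2}.$$

Conversely, $\frac\beta2\|\phi(\mathcal D_N)\|^2\ge\langle y,\phi(\mathcal D_N)\rangle-\frac1{2\beta}\|y\|^2$ for every $y$. Hence
$$\Xi_N(\beta)\ge\Big(G(y)\exp\big(-\|y\|^2/(2\beta)\big)\Big)^N.$$
If $\beta>3/(n+1)$, the base exceeds 1 when $y$ is a small multiple of the vector used in the proof of (iii). ∎

## 8. Conclusion and discussion

The angle to the mean embedding was introduced to bound the distance to a Kemeny consensus. We have shown that it also bounds the cost of computing one, with $n\sin\theta$ acting as an effective number of alternatives. For the number of top sets, the worst case is, to leading order in the exponent, a block of $n\sin\theta$ tied alternatives. The angle also bounds the proportion of competing rankings, through a sub-Gaussian inequality with optimal constant.

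Theorem 2 is explicit for every $n$. Theorem 1 is asymptotic: the constants from the regularity lemma and the approximation scheme are very large, and we make no claim about practical running times. It would be useful to know whether a simpler pruning test achieves the same exponent. Another open direction is the exact exponential rate in (3) at a fixed angle, since our lower bound only concerns angles tending to $\pi/2$.
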